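# One Regret Minimizer Is Enough, and Two Are Too Many

Claude

*Autonomous unpublished manuscript*

## Abstract

The price of total anarchy of Blum, Hajiaghayi, Ligett and Roth measures welfare when the players minimize regret. We ask how many of them need to do so. Suppose that in a symmetric $k$-player game only $r$ players minimize regret, by algorithms of their own choosing. The others do not know the game, never observe a payoff, and see only how many players took each action.

We show that $r=1$ is enough, and can be better than $r=k$. There is one rule for the uninformed players under which play converges to a Nash equilibrium in almost every symmetric game, provided that the lone regret minimizer has average regret $O(1/\log^2T)$. A simpler rule gives all $k$ players vanishing regret in every symmetric game. A second regret minimizer destroys these guarantees. In symmetric valid games the best achievable price is exactly $2$ for $r=1$ and exactly $1+k/r$ for every $r\ge2$, the same as if the uninformed players were Byzantine.

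## 1 Introduction

Every bound on the inefficiency of selfish play assumes something about what the players can do. The price of anarchy assumes that they reach a Nash equilibrium. Blum, Hajiaghayi, Ligett and Roth [5] assumed only low regret, and showed that in several classes of games the resulting *price of total anarchy* is no larger. Regret-minimizing algorithms still require each player to measure her payoffs and act on them. Many participants in a market or a network do neither, and simply watch what others do.

Two features of [5] suggest studying such participants. First, it allows populations in which only some players minimize regret. The rest are Byzantine, and in valid games the welfare is then compared only with what the regret minimizers could achieve alone. Second, its analysis of Hotelling games rests on a deviation that needs no payoff information, namely copying a rival.

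Suppose, then, that the remaining players are uninformed but not hostile. *How many regret minimizers does it take to secure the guarantee for the whole population?* One might expect the guarantee to improve with their number. We show that one suffices in every symmetric game, and that two can be far worse than one.

### 1.1 Leaders and followers

We call the $r$ regret minimizers *leaders*. As in [5], we assume only that their regret is low on the play that occurs. The other players are *followers*. They randomize independently, see only daily head counts, and are not told who the leaders are. We may prescribe their rule, but it cannot depend on the payoffs.

A leader is a poor source of information. She may accumulate negative regret and then spend it on bad actions for a constant fraction of the time. At a mixed equilibrium she is indifferent among the actions in its support, so she has no apparent reason to use them in the right proportions. This is one of the objections to mixed equilibria raised in [5]. Our followers overcome both difficulties through vanishingly small changes in their own play.

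### 1.2 Related work: Regret and equilibrium

Roughgarden [18] showed that price of anarchy bounds proved by smoothness extend to play in which everyone has low regret. Other bounds need not extend [5], and mixed equilibria are not asymptotically stable under follow-the-regularized-leader dynamics [20].

Nash equilibria can be reached when every player has payoff information and follows a prescribed procedure. Examples are the hypothesis testing of Foster and Young [12], regret testing in generic games [14], and the public calibrated forecasts of Kakade and Foster [17]. We borrow from [12] the idea of keeping a hypothesis until it fails a test. In our setting, the only player with payoff information is the one whose behavior cannot be prescribed.

Zhang et al. [22] steer arbitrary regret minimizers to an equilibrium, using a mediator who knows the game and makes payments. Deng et al. [10] and Brown et al. [6] study how a player who knows her own payoffs can exploit a regret minimizer.

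### 1.3 Related work: Playing without payoffs

The closest model is that of Feldman, Kalai and Tennenholtz [11]. They show that in a symmetric two-player game one can match the opponent's average payoff without observing any payoff. Ablin and Cohen [1] extend this to two-player Markov games, and Blum and Dutz [3] show how to beat particular biased opponents. Ge et al. [13] describe obstacles to securing an equal share with more players. These works concern one player's payoff, while we study the welfare and convergence of the population. Imitation dynamics for congestion games, such as [2], let the imitators compare latencies.

Our simpler rule (Section 3.1) applies deterministic calibration [17], in the kernel form of Vovk, Takemura and Shafer [21]. Its analysis, and the potential function in Section 3.2, are those of the perceptron.

### 1.4 Our results

Our two main results are convergence to Nash equilibrium with one leader (Theorem 3.3) and the exact price in valid games for every number of leaders (Theorem 5.1). For symmetric games in the classes of [5], we obtain the following prices.

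| Class | $k$ leaders [5, 8] | One leader |
|---|---|---|
| Generalized Hotelling | $(2k-2)/k$ | $1$ |
| Valid | $2$ | $2$ (but $1+k/2$ with two) |
| Linear congestion | between $\frac{5k-2}{2k+1}$ and $\frac52$ | at most $2$ |
| Makespan, $n$ unit jobs on $n$ links | $\Omega(\sqrt n)$ | $O(\log n/\log\log n)$ |

Our general rules are slow. Section 7 shows that in congestion games plain imitation succeeds in polynomial time.

## 2 Preliminaries

A symmetric game has $k\ge2$ players and a common finite action set $A$. Put $m=k-1$. The payoff for playing $a$ against $y\in A^m$ is $U(a,y)$, which is unchanged by permuting $y$. Costs are negative payoffs. The social utility is $\gamma:A^k\to\mathbb R$, with optimal value $\mathbf{OPT}$. Let $\Delta$ be the set of mixed strategies and $\mathbf 1_a$ the point mass at $a$. All norms are Euclidean.

We regard $U$ as a vector in $\mathbb R^{A^k}$. For any $G\in\mathbb R^{A^k}$ and $p\in\Delta$, define $G(p)\in\mathbb R^A$ by
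$$G(p)_a=\sum_yG(a,y)\,p^{\otimes m}(y).$$
Call $p$ an *equilibrium of $G$* if every action in its support maximizes $G(p)$. The equilibria form a compact set, which is nonempty by Kakutani's theorem. The equilibria of $U$ are its symmetric Nash equilibria. They are the zeros of
$$\operatorname{gap}(p)=\max_aU(p)_a-\langle U(p),p\rangle .$$

On day $t$ the players simultaneously choose $a^t_1,\dots,a^t_k$. The *head count* is $h^t=\sum_i\mathbf 1_{a_i^t}$. Let $\mu_T$ be the empirical distribution of the first $T$ action profiles.

**Definition 2.1.** *The regret of player 1 after $T$ days is $\operatorname{reg}(\mu_T)$, where*
$$\operatorname{reg}(\mu)=\max_{b\in A}\sum_{a,y}\mu(a,y)\big(U(b,y)-U(a,y)\big).$$
*The regret of the other players is defined in the same way. A player minimizes regret if, almost surely, her regret has limit superior at most zero.*

Theorem 3.3 needs a mild rate.

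**Property 2.2.** *A regret minimizer has summable regret if her regret $R_T$ after $T$ days satisfies $\sum_T\max(R_T,0)/T<\infty$ almost surely.*

Regret $O(1/\log^2T)$ is summable. The standard anytime algorithms, with full or bandit feedback, have regret $O(T^{-c})$ for some $c>0$.

**Definition 2.3.** *A follower rule chooses each follower's action from the past head counts and her own private coins. It may depend on $A$, $k$ and $r$ only. The price of total anarchy with $r$ leaders, for a class of games, is the infimum of the numbers $\rho$ for which some follower rule guarantees*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\gamma(a^t)\ge\mathbf{OPT}/\rho\quad\text{almost surely},$$
*in every game of the class and whenever the leaders minimize regret. For costs, the limit superior must be at most $\rho\cdot\mathbf{OPT}$.*

When $r=1$ we call the leader player 1. In our rules for this case, all followers draw from one mixed strategy $p^t$, computed deterministically from past head counts. They can then also compute
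$$v^t=h^t-kp^t,\qquad q^t=p^t+v^t,\qquad z^t=v^t\otimes(p^t)^{\otimes m},\qquad \nu_T=\frac1T\sum_{t\le T}q^t\otimes(p^t)^{\otimes m}.$$
The vector $q^t$ is an unbiased estimate of the leader's action. Its coordinates sum to one. Also $\|z^t\|^2\le2k^2$.

**Lemma 2.4.** *Whatever player 1 does, $\|\mu_T-\nu_T\|=O(T^{-1/3})$ almost surely.*

*Proof.* Given the past and $a_1^t$, the day-$t$ terms of $T\mu_T$ and $T\nu_T$ both have mean $\mathbf 1_{a_1^t}\otimes(p^t)^{\otimes m}$. They are bounded, so Azuma's inequality and the Borel–Cantelli lemma apply. ∎

## 3 Symmetric games with one leader

In both rules of this section, the followers keep a guess $G_t$ of the game and play an equilibrium $p^t$ of it. They then add a multiple of $z^t$ to the guess, which raises the payoffs of actions that were more popular than expected. Since $p^t$ is an equilibrium of $G_t$,
$$\langle G_t,z^t\rangle=\sum_{i=1}^k\Big(G_t(p^t)_{a_i^t}-\max_bG_t(p^t)_b\Big)\le0.\tag{1}$$

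### 3.1 Everyone inherits the leader's regret

The *fast rule* sets $G_1=0$ and $G_{t+1}=G_t+z^t$, and plays the lexicographically first equilibrium of $G_t$.

**Theorem 3.1.** *Under the fast rule, whatever player 1 does, almost surely*
$$\Big\|\mu_T-\frac1T\sum_{t\le T}(p^t)^{\otimes k}\Big\|=O(T^{-1/3}).$$
*Hence, in every symmetric game, any two players' average payoffs differ by $o(1)$, and so do their regrets.*

*Proof.* By (1), $\|G_{t+1}\|^2\le\|G_t\|^2+2k^2$, so $\|G_{T+1}\|\le k\sqrt{2T}$. Also $G_{T+1}/T=\nu_T-\frac1T\sum_t(p^t)^{\otimes k}$. Lemma 2.4 gives the first claim. The second follows because $\sum_t(p^t)^{\otimes k}$ is invariant under permutations of the players. ∎

Thus every bound on the price of total anarchy of a symmetric game holds with a single regret minimizer.

### 3.2 Convergence to Nash equilibrium

By moving slowly, the followers can achieve more. For $S\subseteq A$, let $H_S$ be the space of vectors supported on $S$ whose coordinates sum to zero. Let $\Pi_S$ be the orthogonal projection onto $H_S$. The actions in $S$ have equal payoffs in $G(p)$ exactly when $\Pi_SG(p)=0$.

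An equilibrium $p^*$ of $U$ with support $S$ is *regular* if

- every action outside $S$ is strictly worse in $U(p^*)$ than the actions in $S$, and
- the derivative of $p\mapsto\Pi_SU(p)$ at $p^*$ is invertible on $H_S$.

A game is regular if all its equilibria are. The next lemma is the symmetric form of a theorem of Harsanyi [16], and is proved in the appendix.

**Lemma 3.2.** *Lebesgue-almost every symmetric game is regular. A regular game has finitely many symmetric equilibria.*

The *slow rule* proceeds in trials. Fix a list in which every rational triple $(\hat G,\hat p,\sigma)\in\mathbb R^{A^k}\times\Delta\times(0,1)$ appears infinitely often. A trial starting on day $t_0$ takes the next triple and sets $G_{t_0}=\hat G$. On each day $t$ of the trial, $p^t$ is the equilibrium of $G_t$ closest to $\hat p$, with ties broken lexicographically, and
$$G_{t+1}=G_t+\frac\sigma t\,z^t .$$
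Write $x_t=\nu_t-(p^t)^{\otimes k}$. The trial is abandoned at the end of day $T$ if

- **(a)** $T>t_0$ and $\|p^T-p^{T-1}\|>1/T$, or
- **(b)** $\sum_{t=t_0}^T\|x_t\|^2/t>t_0$.

Neither test involves $U$.

**Theorem 3.3.** *Suppose that the game is regular, one player has summable regret, and the others use the slow rule. Then almost surely there is a symmetric Nash equilibrium $p$ such that $p^t\to p$ and $\mu_t\to p^{\otimes k}$.*

**Corollary 3.4.** *In almost every symmetric game, and for every social utility function, the average welfare under these assumptions converges to that of a symmetric Nash equilibrium.*

The leader's daily strategy need not converge. Her frequencies, however, are forced to the equilibrium proportions, even when the equilibrium is mixed.

For the proof, fix a sample path on which Lemma 2.4 and the assumptions on the leader hold. Put $R(t)=\max(\operatorname{reg}(\nu_t),0)$. Since $\operatorname{reg}$ is Lipschitz, $R(t)\to0$ and $\sum_tR(t)/t<\infty$. By the definition of $\nu_t$,
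$$\sum_{s\le t}\langle U(p^s),\,p-q^s\rangle\le tR(t)\qquad\text{for all }p\in\Delta\text{ and all }t.\tag{2}$$
The rest of the argument is deterministic. We show that any trial that survives is good, and then that some trial survives.

**Lemma 3.5.** *If some trial is never abandoned, the conclusion of Theorem 3.3 holds.*

*Proof.* During that trial, test (a) gives $\|x_t-x_{t-1}\|\le C/t$ for a constant $C$. If $\|x_t\|\ge\epsilon$, then $\|x_s\|\ge\epsilon/2$ for $t\le s\le(1+\epsilon/(2C))t$. These days contribute to $\sum_s\|x_s\|^2/s$ an amount bounded below independently of $t$. The series converges by test (b), so $x_t\to0$.

It follows that $\operatorname{gap}(p^t)=\operatorname{reg}((p^t)^{\otimes k})\le R(t)+o(1)\to0$. Every limit point of $(p^t)$ is therefore an equilibrium. There are finitely many, and $\|p^t-p^{t-1}\|\to0$, so $p^t$ converges to one of them, say $p$. Then $\nu_t\to p^{\otimes k}$, and Lemma 2.4 gives $\mu_t\to p^{\otimes k}$. ∎

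**Lemma 3.6.** *There is a rational triple such that every trial that uses it and starts late enough is never abandoned.*

The idea is as follows. When the followers are off equilibrium, some fixed strategy gains an amount of first order in their error. The leader must match this gain, and in doing so she moves the guess toward $U$. The negative regret that she can collect without improving the guess is of second order, and slow movement keeps it smaller than the first-order term.

*Proof.* Let $p^*$ be an equilibrium of $U$, with support $S$. Write $\Pi=\Pi_S$ and $\beta=\min_{a\in S}p^*_a$. Constants called $C$ depend only on the game and $p^*$.

For $(G,p)$ near $(U,p^*)$, the strategy $p$ is an equilibrium of $G$ exactly when it has support $S$ and $\Pi G(p)=0$. By the implicit function theorem there are $\delta_0,\rho,\theta>0$ such that the following hold whenever $\|G-U\|\le\delta_0$.

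- $G$ has exactly one equilibrium $E(G)$ within distance $4\rho$ of $p^*$. It has support $S$ and lies within $\rho$ of $p^*$.
- The map $E$ is Lipschitz, and $\|E(G)-p^*\|\le C\|\Pi U(E(G))\|$.
- Actions outside $S$ are worse by at least $\theta$ in $G(E(G))$.

We will choose $\delta\le\delta_0$ small, and then a rational $\sigma\le\delta$ small. Take rational $\hat G,\hat p$ with $\|\hat G-U\|\le\delta/2$ and $\|\hat p-p^*\|\le\rho$. Consider a trial with this triple that starts on day $t_0$.

Assume inductively that the trial is running on day $T$ and that $\|G_t-U\|\le\delta$ for $t_0\le t\le T$. Then $p^t=E(G_t)$ on these days. Unmarked sums below run over $t_0\le t\le T$. Define
$$d_t=\|p^t-p^*\|,\qquad g^t=\Pi U(p^t),\qquad \Gamma_t=\sum_{s=t_0}^tg^s,$$
and let $o_t$ be $1$ if $a_1^t\notin S$ and $0$ otherwise. We have
$$d_t\le C\|g^t\|,\qquad\|g^t\|\le C\delta,\qquad\|p^{t+1}-p^t\|+\|g^{t+1}-g^t\|\le\frac{C\sigma}t\quad(t<T).\tag{3}$$
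Put $w_t=1/(t(t+1))$ for $t<T$ and $w_T=1/T$, so that $\sum w_t=1/t_0$. Let $M=\sum w_t\|\Gamma_t\|$.

*Step 1: the leader must gain.* Let $b_t=\langle U(p^t),q^t-p^*\rangle$ and $B_t=\sum_{s=t_0}^tb_s$. Since $\Gamma_t\in H_S$, the vector $p=p^*+\beta\Gamma_t/\|\Gamma_t\|$ lies in $\Delta$. (If $\Gamma_t=0$, take $p=p^*$.) Apply (2) to it, bounding each day before $t_0$ by a constant:
$$\beta\|\Gamma_t\|-B_t\le tR(t)+Ct_0 .$$
Summation by parts gives
$$\sum\frac{b_t}t=\sum w_tB_t\ge\beta M-K,\qquad K:=C+\sup_tR(t)+\sum_{t\ge1}\frac{R(t)}t .\tag{4}$$
The number $K$ is finite and does not depend on the triple, on $t_0$ or on $T$.

*Step 2: the second-order term is small.* Write $g^t=\Gamma_t-\Gamma_{t-1}$, sum by parts, and use (3):
$$\sum\frac{\|g^t\|^2}t=w_T\langle g^T,\Gamma_T\rangle+\sum_{t_0\le t<T}w_t\big\langle g^t+t(g^t-g^{t+1}),\Gamma_t\big\rangle\le C\delta M .\tag{5}$$
Since $p^t-p^*\in H_S$,
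$$\langle U,z^t\rangle=b_t-\langle g^t,p^t-p^*\rangle\ge b_t-C\|g^t\|^2 .$$
By (4) and (5), we can fix $\delta$, depending only on the game and $p^*$, so small that
$$\sum\frac{\langle U,z^t\rangle}t\ge\frac\beta2M-K.\tag{6}$$

*Step 3: the guess stays near $U$.* Equation (1) gives $\langle G_t,z^t\rangle\le-\theta o_t$. The update satisfies
$$\|G_{t+1}-U\|^2\le\|G_t-U\|^2+\frac{2\sigma}t\langle G_t-U,z^t\rangle+\frac{2k^2\sigma^2}{t^2}.$$
Summing and using (6),
$$\|G_{T+1}-U\|^2+\sigma\beta M+2\sigma\theta\sum\frac{o_t}t\le\frac{\delta^2}4+2\sigma K+4k^2\sigma^2 .\tag{7}$$
Fix $\sigma$ so small that the right side is at most $\delta^2$ and that, by (3), test (a) is not triggered. Then $\|G_{T+1}-U\|\le\delta$.

From now on, $O(\cdot)$ may depend on $\delta$ and $\sigma$, but not on $t_0$ or $T$. By (3), (5) and (7),
$$\sum\frac{d_t^2+o_t}t=O(1).\tag{8}$$

*Step 4: the leader mixes correctly.* Let $u^t=\Pi G_t(p^*)$. Since $\Pi G_t(p^t)=0$, we have $\|u^t\|=O(d_t)$. Also $\Pi v^s=v^s$ when $o_s=0$. The update therefore gives
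$$s(u^{s+1}-u^s)=\sigma\langle p^s,p^*\rangle^m\,\Pi v^s=\sigma\|p^*\|^{2m}v^s+O(d_s+o_s).$$
Over $t_0\le s<t$, the left side sums to $(t-1)u^t-(t_0-1)u^{t_0}-\sum_{s=t_0}^{t-1}u^s$. Hence
$$\Big\|\sum_{s=t_0}^tv^s\Big\|=O\Big(t_0+td_t+\sum_{s=t_0}^t(d_s+o_s)\Big).$$
Moreover $q^s\otimes(p^s)^{\otimes m}=(p^*)^{\otimes k}+v^s\otimes(p^*)^{\otimes m}+O(d_s)$. Averaging over $s$ and applying Cauchy–Schwarz,
$$\|x_t\|^2=O\Big(\frac{t_0^2}{t^2}+d_t^2+\frac1t\sum_{s=t_0}^t(d_s^2+o_s)\Big).$$
Divide by $t$ and sum. Since $\sum_{t\ge t_0}t_0^2/t^3\le2$ and $\sum_{t\ge s}t^{-2}\le2/s$, bound (8) gives $\sum\|x_t\|^2/t\le K'$, with $K'$ independent of $t_0$ and $T$.

If $t_0\ge K'$, test (b) is not triggered on day $T$. This completes the induction. ∎

*Proof of Theorem 3.3.* If every trial were abandoned, the triple of Lemma 3.6 would be used at arbitrarily late times, a contradiction. So some trial survives, and Lemma 3.5 applies. ∎

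### 3.3 Degenerate games need not converge

Some genericity assumption is necessary, even for informed followers and a weaker conclusion. The proof is in the appendix.

**Theorem 3.7.** *There is a symmetric two-player game with the following property. For every strategy of the follower there is a leader with summable regret such that, almost surely, $\mu_T$ does not approach the convex hull of $\{p^{\otimes2}:p\text{ an equilibrium}\}$.*

## 4 Hotelling games

A generalized Hotelling game [5] is a symmetric game defined for any number of players, in which the payoffs sum to one and removing a player never hurts another. We measure welfare by the smallest long-run average payoff of a player, which is the quantity bounded in the proof in [5]. The optimum is $1/k$.

**Theorem 4.1.** *In generalized Hotelling games the price is $1$ with one leader and at most $(2k-2)/k$ with any number. Both bounds hold even if the leaders are Byzantine.*

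*Proof.* With one leader, Theorem 3.1 gives every player an average payoff tending to $1/k$.

For multisets $O,O'$ of $k-1$ actions, let $\phi(O,O')$ be the expected payoff of a uniformly random member of $O$ played against $O'$. Lemma 3.4 of [5] states that
$$\phi(O,O')+\phi(O',O)\ge\frac1{k-1}.$$
Indeed, the payoffs in the game with all $2k-2$ actions sum to one, and no player loses when the rest of her multiset is removed.

Each follower treats the multiset $O^t$ of the others' actions as the action of one opponent. She runs the two-player fast rule against it, obtains a multiset $\tilde O^t$, and plays a random member of $\tilde O^t$. By Theorem 3.1, the empirical distribution of $(\tilde O^t,O^t)$ is asymptotically symmetric. Her average payoff is therefore at least $1/(2k-2)-o(1)$ almost surely. ∎

## 5 Valid games

### 5.1 Definitions

We use the symmetric, nondecreasing case of Vetta's valid games [19]. Actions are subsets of a common ground set, and $\gamma(a)=f(\bigcup_ia_i)$ for a nondecreasing submodular function $f\ge0$. Each player's payoff is at least her marginal contribution $f(\bigcup_ja_j)-f(\bigcup_{j\ne i}a_j)$, and the payoffs sum to at most $\gamma(a)$. Market sharing among identical firms is an example.

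### 5.2 Price of total anarchy with $r$ leaders

**Theorem 5.1.** *For symmetric valid games with $k$ players, the price of total anarchy with $r$ leaders is exactly*
$$2\quad\text{if }r=1,\qquad\qquad1+\frac kr\quad\text{if }2\le r\le k.$$
*The upper bound $1+k/r$ holds for Byzantine followers. The lower bounds hold even if the followers know who the leaders are and see every player's past actions.*

Two leaders can agree on a password that independent followers cannot counterfeit. They then collect nearly all of the welfare, and have no reason to reveal where more could be found.

*Proof. Upper bounds.* We adapt the argument of [5, 19]. Let $(\omega_1,\dots,\omega_k)$ be an optimal profile. For any profile $a$ and player $i$, put $Y=\bigcup_{j\ne i}a_j$. Then
$$\sum_{j=1}^kU(\omega_j,a_{-i})\ge\sum_{j=1}^k\big(f(Y\cup\omega_j)-f(Y)\big)\ge\mathbf{OPT}-f(Y)\ge\mathbf{OPT}-\gamma(a).$$
If $\bar\gamma$ is the average welfare, each regret minimizer therefore averages at least $(\mathbf{OPT}-\bar\gamma)/k-o(1)$. Payoffs are nonnegative, so $\bar\gamma\ge r(\mathbf{OPT}-\bar\gamma)/k-o(1)$. This is the bound $1+k/r$. With one leader, the fast rule makes all $k$ players regret minimizers, which gives $2$.

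*The game for $r\ge2$.* Fix $\eta\in(0,1/8)$, and set
$$\delta=\eta/k,\qquad b=\lceil k/\delta\rceil,\qquad w=(1-3\eta)/r.$$
Let $N$ be an even integer with $N\ge2k(b+1)/\delta$. There are two kinds of action.

- A *claim* $(x,B)$ uses a name $x\in[N]$ and bans a set $B\subseteq[N]$ of at most $b$ names.
- A *site* is an element of a set $W$ with $|W|\ge k^2/\eta$. Exactly $k$ of the sites are *good*.

A name is *live* if at least two players use it and nobody bans it. If exactly one name is live, its users split a prize of $1$ equally. Otherwise the prize is not paid. The players at each good site split $w$ equally, and there are no other payoffs.

For a nonempty set $Y$ of actions, let $f(Y)$ be $1$ plus $w$ times the number of good sites in $Y$, and let $f(\emptyset)=0$. This is a coverage function. A player's marginal contribution is $w$ if she is alone at a good site, and $0$ otherwise. So the game is valid, and $\mathbf{OPT}=1+kw$.

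*The leaders' play.* Fix a follower rule. Given the history of actions, the followers' next actions are independent, because that history constrains each follower's coins separately. All probabilities in this paragraph and the next two are conditional on the history.

Call a name *popular* on day $t$ if the expected number of followers using it exceeds $\delta$. The set $B^t$ of popular names has size at most $b$. The followers use or ban at most $k(b+1)$ names in total, counted with multiplicity. Hence some name $x^t$ with the same parity as $t$ is used or banned by at most $\delta$ followers in expectation. In particular, $x^t\notin B^t$. Every leader plays $(x^t,B^t)$.

The probability that some follower uses or bans $x^t$ is at most $\delta\le\eta$. Let $\pi(x)$ be the expected number of followers using $x$. By independence, the probability that two followers share an unpopular name is at most $\sum_{x\notin B^t}\pi(x)^2\le\delta k=\eta$. If neither event occurs, the leaders alone split the prize. Each leader thus expects at least $(1-2\eta)/r$ every day.

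*The leaders have no regret.* A fixed site pays a deviating leader at most $w$. For a fixed claim $(x,B)$ there are three cases.

- If $x=x^t$, it pays at most $1/r$. This happens at most every other day.
- If $x\in B^t$, it pays nothing, because another leader bans $x$.
- Otherwise it pays only if some follower uses $x$, which has probability at most $\delta\le\eta/r$.

Its average is at most $(1/2+\eta)/r+o(1)$, and $(1/2+\eta)/r<w$. By the strong law for martingales, each leader's regret is almost surely at most $-\eta/r+o(1)$.

*The welfare is low.* The distribution of play does not depend on which sites are good. If they are chosen uniformly at random, the expected number of players at good sites on any day is at most $k^2/|W|\le\eta$. By Fatou's lemma, for some choice of good sites the limit inferior of the average welfare has expectation at most $1+\eta$. The price is therefore at least $(1+kw)/(1+\eta)$, which tends to $1+k/r$ as $\eta\to0$.

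*The case $r=1$.* Replace the claims by a single action whose users split the prize, and take $w=1/k$. A leader who always plays this action earns at least $1/k$ and has no regret. The preceding paragraph gives a price of at least $2/(1+\eta)$. ∎

The leaders' regret for $r\ge2$ is strictly negative, so the same play has no regret in all nearby games. The failure with two leaders is therefore not caused by degeneracy.

## 6 Atomic congestion games

In a symmetric congestion game, actions are sets of facilities. A player pays $f_e(l_e)$ for each facility $e$ that she uses, where $l_e$ is its number of users and $f_e$ is nonnegative and nondecreasing. Write $c(p)=-U(p)$. Let $p(e)$ be the probability that an action drawn from $p$ contains $e$, and let $\Psi(p)$ be the expected social cost of $p^{\otimes k}$.

### 6.1 Sum social cost

With linear latencies and $k$ regret minimizers, the price is at most $5/2$ [5]. Even in symmetric games it is at least $(5k-2)/(2k+1)$ [8].

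**Theorem 6.1.** *With one leader, the price in symmetric linear congestion games is at most $2$.*

*Proof.* We use the standard argument of [8, 18], with one real variable. For integers $l\ge0$ and reals $x\ge0$,
$$l(1+x)\le\tfrac43l^2+\tfrac13x(1+x).$$
This is clear for $l=0$. For $l\ge1$, the quadratic $x^2+(1-3l)x+4l^2-3l$ has discriminant $-(7l+1)(l-1)\le0$.

Let $f_e(l)=\alpha_el+b_e$ with $\alpha_e,b_e\ge0$. Let $(\omega_j)$ be an optimal profile with loads $l_e^*$, and put $x_e=m\,p(e)$. Since $\Psi(p)\ge\sum_e\alpha_ex_e(1+x_e)$,
$$\sum_{j=1}^kc(p)_{\omega_j}=\sum_el^*_e\big(\alpha_e(1+x_e)+b_e\big)\le\tfrac43\mathbf{OPT}+\tfrac13\Psi(p).\tag{9}$$
Use the fast rule, and let $\bar\Psi$ be the average of $\Psi(p^t)$. By Theorem 3.1, the average social cost is $\bar\Psi+o(1)$, and the distribution $\frac1T\sum_t(p^t)^{\otimes k}$ has regret at most $o(1)$. Averaging (9) gives $\bar\Psi\le\frac43\mathbf{OPT}+\frac13\bar\Psi+o(1)$. ∎

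### 6.2 Makespan

The one gap between anarchy and total anarchy found in [5] is an $\Omega(\sqrt n)$ bound for $n$ unit jobs on $n$ identical links. It disappears with one leader.

**Theorem 6.2.** *In this game, under the slow rule and with one leader of summable regret, the average makespan converges to $(1+o(1))\ln n/\ln\ln n$.*

*Proof.* Here $c(p)_a=1+mp_a$. The only symmetric equilibrium is uniform, and it is regular. By Theorem 3.3, the limit is the expected maximum load of $n$ balls thrown into $n$ bins, which has the stated value [15]. ∎

## 7 Algorithmic efficiency

Both general rules compute equilibria, and the slow rule searches exhaustively. Some inefficiency should be expected in Theorem 3.3. A rule that reached an $\epsilon$-equilibrium in time polynomial in $|A|$ and $1/\epsilon$ could be simulated against weighted majority, and would solve a PPAD-hard problem already for $k=2$ [7].

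In congestion games the followers can simply imitate. Given a horizon $T$, put $\eta=1/\sqrt{kT}$, start from any fixed action, and set
$$p^{t+1}=(1-\eta)p^t+\eta\,h^t/k .$$
To sample from $p^t$, a follower goes back a geometrically distributed number of days and copies a random player. If she goes back past day 1, she uses the starting action. This is efficient even with exponentially many actions.

**Theorem 7.1.** *Consider a symmetric congestion game with individual costs in $[0,1]$ and any symmetric social cost in $[0,1]$. Suppose that one player has expected regret at most $R\ge0$ after $T$ days and that the others imitate. Let $\epsilon=2\sqrt{k^3/T}$. Then*
$$\mathbb E\,\frac1T\sum_{t\le T}\operatorname{gap}(p^t)\le2\sqrt{k(R+\epsilon)},\qquad\Big|\mathbb E\,\frac1T\sum_{t\le T}\big(\gamma(a^t)-\Psi(p^t)\big)\Big|\le\epsilon .$$

The proof is in the appendix. It combines the convex potential argument of Blum, Even-Dar and Ligett [4] with the device of evaluating gradients at a running average, as in Cutkosky [9]. For linear latencies and total cost, (9) gives $\Psi(p)\le2\,\mathbf{OPT}+\frac32k\operatorname{gap}(p)$. So the bound of Theorem 6.1 is approached at a polynomial rate.

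## 8 Conclusions

In a symmetric game, one regret minimizer provides enough information for everyone. Players who see only head counts can inherit her regret in every game, and can bring play to a Nash equilibrium in almost every game. Two regret minimizers can shut the followers out, and in valid games no follower rule then improves on the Byzantine bound.

We do not know whether Theorem 3.3 holds when the leader's regret vanishes arbitrarily slowly. It would also be useful to know which classes beyond congestion games admit efficient follower rules.

## References

[1] D. Ablin and A. Cohen. Playing Markov games without observing payoffs. arXiv:2509.00179, 2025.

[2] H. Ackermann, P. Berenbrink, S. Fischer, and M. Hoefer. Concurrent imitation dynamics in congestion games. In *PODC*, 2009.

[3] A. Blum and M. Dutz. Winning without observing payoffs: Exploiting behavioral biases to win nearly every round. arXiv:2404.00150, 2024.

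[4] A. Blum, E. Even-Dar, and K. Ligett. Routing without regret. In *PODC*, 2006.

[5] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. Regret minimization and the price of total anarchy. In *STOC*, 2008.

[6] W. Brown, J. Schneider, and K. Vodrahalli. Is learning in games good for the learners? In *NeurIPS*, 2023.

[7] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.

[8] G. Christodoulou and E. Koutsoupias. The price of anarchy of finite congestion games. In *STOC*, 2005.

[9] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *ICML*, 2019.

[10] Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. In *NeurIPS*, 2019.

[11] M. Feldman, A. Kalai, and M. Tennenholtz. Playing games without observing payoffs. In *ICS*, 2010.

[12] D. Foster and H. P. Young. Learning, hypothesis testing, and Nash equilibrium. *Games and Economic Behavior*, 2003.

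[13] J. Ge, Y. Wang, W. Li, and C. Jin. Securing equal share: A principled approach for learning multiplayer symmetric games. arXiv:2406.04201, 2024.

[14] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 2007.

[15] G. Gonnet. Expected length of the longest probe sequence in hash code searching. *Journal of the ACM*, 1981.

[16] J. Harsanyi. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 1973.

[17] S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. In *COLT*, 2004.

[18] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.

[19] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*, 2002.

[20] E.-V. Vlatakis-Gkaragkounis, L. Flokas, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. In *NeurIPS*, 2020.

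[21] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[22] B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. In *EC*, 2024.

## A Proofs

*Proof of Lemma 3.2.* Fix $U$, and add a bonus $\lambda_a$ to the payoff of each action $a$. An equilibrium with support $S$ solves $\Pi_SU(p)=-\Pi_S\lambda$ on the open face spanned by $S$, which has the same dimension as $H_S$. By Sard's theorem, for almost every $(\lambda_a)_{a\in S}$ the derivative is invertible at every solution.

The solutions are then countable, and they do not depend on the bonuses outside $S$. For almost every choice of those bonuses, no action outside $S$ ties with the actions in $S$ at any solution. So the perturbed game is regular for almost every $\lambda$. The set of irregular games is semialgebraic, hence measurable, and by Fubini's theorem it is null.

A regular equilibrium is isolated, because nearby equilibria have the same support and $\Pi_SU$ is locally injective on that face. The set of equilibria is compact, so it is finite. ∎

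*Proof of Theorem 3.7.* The actions are the pairs $(x,s)\in\{0,1\}^2$, consisting of a guess and a signal, and one further action $\bot$. A pair earns $1$ if its guess equals the opponent's signal, and $0$ otherwise. The action $\bot$ sends no signal and earns $-1$, so no equilibrium uses it.

The leader plays in epochs. In an epoch starting on day $t$, put $\ell=4t^2$. She signals $0$ for $\ell$ days and then $1$ for $\ell$ days. In each of these blocks she chooses her guesses by a fresh run of anytime weighted majority. If her cumulative regret since day 1 is then at most $-\ell/2$, she plays $\bot$ for $\ell/4$ days, which keeps it nonpositive. The block lengths grow at least geometrically from epoch to epoch, so her cumulative regret is almost surely $O(T^{2/3})$. Her regret is therefore summable.

Suppose that $\mu_T$ approaches the convex hull. Then the two players' action frequencies agree asymptotically. Applying this at the end of each block shows that the follower signals $0$ on all but $o(\ell)$ days of the first block, and $1$ on all but $o(\ell)$ days of the second.

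At that point the leader has earned $2\ell-o(\ell)$, while every fixed action would have earned at most $\ell+o(\ell)$. So in every late epoch she plays $\bot$, and its frequency reaches $1/9-o(1)$. This is a contradiction. ∎

*Proof of Theorem 7.1.* Let $\phi_e(x)=\mathbb E f_e(1+\mathrm{Bin}(m,x))$, which is nondecreasing in $x$. The function
$$\Phi(p)=\sum_e\int_0^{p(e)}\phi_e(x)\,dx$$
is convex, has gradient $c(p)$, and satisfies $0\le\Phi(p)\le\langle c(p),p\rangle\le1$.

Let $F$ be $\Phi$ or $\Psi/k$. Along any segment $p+s(p'-p)$ in $\Delta$, the second derivative of $F$ in $s$ is $m$ times a mixed second difference of a function with values in $[0,1]$. Its absolute value is thus at most $2k$. By Taylor's theorem,
$$\Big|F(p^{t+1})-F(p^t)-\frac\eta k\langle\nabla F(p^t),v^t\rangle\Big|\le k\eta^2 .$$
Sum over $t$. Given the past and $a_1^t$, the mean of $v^t$ is $\mathbf 1_{a_1^t}-p^t$. Therefore
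$$\Big|\mathbb E\,\frac1T\sum_t\langle\nabla F(p^t),\mathbf 1_{a_1^t}-p^t\rangle\Big|\le\frac k{\eta T}+k^2\eta=\epsilon.\tag{10}$$
For $F=\Psi/k$, the inner product is the conditional mean of $\gamma(a^t)-\Psi(p^t)$, by the symmetry of $\gamma$. This proves the second claim.

Let $p^*$ minimize $\Phi$. By convexity,
$$\Phi(p^t)-\Phi(p^*)\le\langle c(p^t),p^t-\mathbf 1_{a_1^t}\rangle+\langle c(p^t),\mathbf 1_{a_1^t}-p^*\rangle .$$
The expected time average of the first term is at most $\epsilon$ by (10), and that of the second is at most $R$.

Finally, moving from $p$ toward a best response by the fraction $\operatorname{gap}(p)/(2k)$ lowers $\Phi$ by at least $\operatorname{gap}(p)^2/(4k)$. Hence $\operatorname{gap}(p)^2\le4k(\Phi(p)-\Phi(p^*))$, and Jensen's inequality gives the first claim. ∎
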